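# Writing on Slightly Dirty Tape: Linear Compensation Misses Capacity by an Exponentially Small Gap

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the Gaussian *Dirty Tape Channel* (DTC) $Y=X+S+Z$ with input power $P$, causally known interference of power $P_s$, and noise of power $P_z$. Khosravi-Farsani, Akhbari and Aref proved that Willems' linear compensation is the best strategy among those satisfying an independence condition. We drop this condition and study the gap $\Delta$ between the capacity and the compensation rate. The gap is positive for all positive $P,P_s,P_z$. Put $\rho=(P+P_z)/P_s$ and $c=\pi(\ln 2)^2/4$. For $\rho\ge2$, the gap is at most $e^{-\rho/8}$ nats, and at most an absolute constant times $\rho^{-3/2}e^{-c\rho}$. The exponent $c$ is exact as $\rho\to\infty$, provided that $P/P_z\ge e^{-c\rho}$. When $P/P_s$ and $P_s/P_z$ both tend to infinity, $\Delta\sim e^{-c(\rho-1)}/(\pi c\,\rho^{3/2})$. This gain is attained by occasionally quantizing the interference to its sign.

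## I. Introduction

Shannon [1] found the capacity of a discrete channel whose state is revealed causally to the transmitter. The Gaussian version of his problem is the channel

$$Y=X+S+Z, \tag{1}$$

with interference $S\sim\mathcal N(0,P_s)$, noise $Z\sim\mathcal N(0,P_z)$ and input power $P$. Costa [2] proved that a transmitter with noncausal knowledge of $S$ attains the interference-free rate $\frac12\ln(1+P/P_z)$. With causal knowledge, (1) is called the *Dirty Tape Channel* (DTC). Its capacity can be written as [3, Eq. (4)]

$$\mathcal C^{DTC}=\sup_{\substack{P_U,\ X=f(U,S)\\ \mathbb E[X^2]\le P}} I(U;Y), \tag{2}$$

where $U$ is independent of $S$. No closed form for (2) is known.

The *compensation* strategy of Willems [4] takes $X=U-\beta S$ with Gaussian $U$, and achieves

$$C_1(P)=\max_{0\le\beta\le\sqrt{P/P_s}}\ \frac12\ln\left(1+\frac{P-\beta^2P_s}{P_z+(1-\beta)^2P_s}\right). \tag{3}$$

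Erez, Shamai and Zamir [5] showed that inflated lattice strategies come within $\frac12\ln\frac{2\pi e}{12}$ of the interference-free rate. They also showed that this loss is unavoidable for worst-case interference at high Signal-to-Noise Ratio (SNR). Kesal and Erez [6] gave a converse for arbitrary interference that is useful at low SNR. Neither converse applies to weak Gaussian interference. Borade and Zheng [7] showed that a threshold scheme attains the interference-free capacity per unit cost, which compensation does not.

The closest work to ours is that of Khosravi-Farsani, Akhbari and Aref. They proved that $I(U;Y)\le C_1(P)$ whenever $(X+\beta^*S,U)$ is independent of $S$ for some real $\beta^*$ [3, Theorem 2]. This leaves open how much an unrestricted strategy can gain. For weak interference, the only unrestricted converse we know of is the interference-free bound. At fixed $P$ and $P_z$, it exceeds $C_1(P)$ by a term of order $P_s$.

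In this paper, we remove the independence condition and find the size of the gain for weak interference. Denote

$$\Delta\triangleq\mathcal C^{DTC}-C_1(P),\quad \rho\triangleq\frac{P+P_z}{P_s},\quad c\triangleq\frac{\pi(\ln2)^2}{4}\approx0.3773,\quad \Gamma(\rho)\triangleq\frac{e^{-c(\rho-1)}}{\pi c\,\rho^{3/2}}. \tag{4}$$

We first construct a nonlinear strategy showing that $\Delta>0$ for all positive $P,P_s,P_z$ (Theorem 1). We then prove that $\Delta\le e^{-\rho/8}$ for $\rho\ge2$ (Theorem 2). Our main result, Theorem 3, states that $\Delta=O(\Gamma(\rho))$ for $\rho\ge2$, uniformly in the SNR. It also shows that the exponent $c$ is exact as $\rho\to\infty$ with $P/P_z\ge e^{-c\rho}$, and that

$$\mathcal C^{DTC}=C_1(P)+(1+o(1))\,\Gamma(\rho)\qquad\text{as } P/P_s\to\infty \text{ and } P_s/P_z\to\infty .$$

In particular, the expansion of the capacity at $P_s=0$ is determined to all orders. We treat only the single user channel, and we give no new converse for $\rho<2$.

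Section II fixes the model and the notation. Section III contains the results and their proofs.

## II. Channel Model and Definitions

Rates are in nats. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard Gaussian density, distribution function and tail, and $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The binary entropy function is $H_b$, and $x_+=\max\{x,0\}$.

*Definition 1:* The Gaussian DTC is the memoryless channel (1) with $P,P_s,P_z>0$. The interference and the noise are independent i.i.d. sequences. The input at time $t$ is a function of the message and of $S_1,\dots,S_t$, and its average power is at most $P$. The receiver observes only the output sequence.

The capacity depends only on the ratios of the powers. We therefore take $P_z=1$ in the next definition and in all proofs. We also write $S=\sqrt{P_s}\,G$, so that $G$ and $Z$ are independent standard Gaussian variables.

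*Definition 2:* Let $\beta\in(0,1)$ be the smaller root of $P_s\beta^2-(P+P_s+1)\beta+P=0$. This is the maximizer in (3) [3]. Denote

$$\alpha=1-\beta,\quad b=\alpha\sqrt{P_s},\quad P_0=P-\beta^2P_s,\quad \sigma^2=P_0+1+b^2,\quad K=\frac{\sigma^2}{P_s},\quad \theta=\frac{\sqrt{P_s}}{\sigma^2},$$

and $a=\sqrt{2c}=\sqrt{\pi/2}\,\ln2\approx0.8687$.

Thus $\sigma^2=P+1-P_s+2\alpha P_s$ is the output variance under compensation. The equation for $\beta$ is equivalent to $(\rho-1)\alpha P_s=1-b^2$, and also to $\alpha\sigma^2=1+b^2$. It follows that $\sigma\ge1$ and

$$P_0=\beta\sigma^2,\quad C_1(P)=\frac12\ln\frac{\sigma^2}{1+b^2},\quad \theta=\frac{b}{1+b^2},\quad \theta\sigma=\frac1{\sqrt K},\quad K=\rho-1+2\alpha. \tag{5}$$

Multiplying the two equivalent equations gives $(\rho-1)b^2\sigma^2=1-b^4$. Hence, for $\rho\ge2$,

$$\theta\le b\le b\sigma\le(\rho-1)^{-1/2}. \tag{6}$$

For $\rho\ge2$, the interference-free bound gives

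$$\Delta\le\frac12\ln(1+P)-C_1(P)=\frac12\ln(1+\alpha\beta P_s)\le\frac1{2(\rho-1)}. \tag{7}$$

*Definition 3:* For a square-integrable function $g=g(G)$, denote

$$J(g)=I(G;g+Z),\qquad F(g)=\theta\,\mathbb E[gG]-J(g),\qquad F_0=F(bG)=\theta b-\tfrac12\ln(1+b^2).$$

Adding a constant to $g$ changes neither $J$ nor $F$. Also, $F_0\ge0$ when $b\le1$.

We use three known results.

1. *I-MMSE relation* [8]. If $V$ is square-integrable and independent of $Z$, then $\frac{d}{dt}I(V;\sqrt tV+Z)=\frac12\mathbb E\,\mathrm{Var}(V|\sqrt tV+Z)$. The right side is nonincreasing in $t$.
2. *Contraction* [9, Theorem 1.7]. If $T$ is 1-Lipschitz and $V$ is independent of $Z$, then $h(T(V)+Z)\le h(V+Z)$.
3. *Filtering equation* [10]. Let $g(G)$ be bounded and $v(G)$ square-integrable. Let $\mathcal F_t$ be generated by $(sg+W_s)_{s\le t}$, where $W$ is a Brownian motion independent of $G$. Then the martingale $\mathbb E[v|\mathcal F_t]$ has quadratic variation $\int_0^t\mathrm{Cov}(v,g|\mathcal F_s)^2ds$.

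## III. Main Results

Achievable rates are derived in Section III-A, an explicit converse in Section III-B, and the sharp converse in Section III-C. We begin with an identity that compares any strategy with compensation.

*Lemma 1:* Let $X=f(U,S)$ have finite power, with $U$ independent of $S$, and put $g_u(G)=f(u,S)+S$. Then

$$I(U;Y)=C_1(P)+\mathbb E[F(g_U)]-F_0+\frac{\mathbb E[X^2]-P}{2\sigma^2}-D(p_Y\|\varphi_\sigma). \tag{8}$$

*Proof:* We have $h(Y|U)=\frac12\ln(2\pi e)+\mathbb E[J(g_U)]$ and

$$h(Y)=\tfrac12\ln(2\pi\sigma^2)+\frac{\mathbb E[Y^2]}{2\sigma^2}-D(p_Y\|\varphi_\sigma).$$

Moreover, $\mathbb E[Y^2]=\sigma^2+\mathbb E[X^2]-P+2\sqrt{P_s}\,(\mathbb E[g_UG]-b)$. Subtract the two entropies and use (5). ∎

*III-A) Improving on compensation by sign quantization:*

Suppose that $|U|$ is very large. The transmitter saves power if it steers the channel to whichever of $\pm|U|$ is nearer to $S$, and this costs at most one bit. The two-point map is the one Witsenhausen used in his control counterexample [11]. Here it is applied only in the tails of $U$, in a way that keeps the output exactly Gaussian.

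*Theorem 1:* Let $\mu=\sqrt{2\beta/(\pi K)}$. For every $z>0$ such that $x\triangleq\mu\varphi(z)-\alpha Q(z)/K\ge0$,

$$\mathcal C^{DTC}\ge C_1(P)+\tfrac12\ln(1+4x)-2Q(z)\ln2. \tag{9}$$

Consequently, $\Delta>0$ for all $P,P_s,P_z>0$. Moreover, $\Delta\ge(1-o(1))\Gamma(\rho)$ as $P/P_s\to\infty$ and $P_s/P_z\to\infty$.

*Proof:* Define $\tilde S=\sqrt{P_s}\,\Phi^{-1}(2\Phi(|G|)-1)$. This function of $|S|$ is $\mathcal N(0,P_s)$, is independent of $\mathrm{sgn}\,S$, and satisfies $\mathbb E[S\tilde S]=0$. Let $U\sim\mathcal N(0,P_U)$ with $P_U=P_0+4x\sigma^2$, and define $X$ by

$$X+S=\begin{cases}U+\alpha S,& |U|\le z\sqrt{P_U},\\ |U|\,\mathrm{sgn}\,S+\alpha\tilde S,&|U|>z\sqrt{P_U}.\end{cases}$$

Given $|U|$, in both cases $X+S$ is the sum of $\pm|U|$, with a fair sign, and an independent $\mathcal N(0,b^2)$ variable. Hence $X+S\sim\mathcal N(0,P_U+b^2)$ and $Y\sim\mathcal N(0,(1+4x)\sigma^2)$.

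Given $U$, the output is Gaussian with variance $1+b^2$ in the first case. In the second case it is an equal mixture of two such Gaussians. Therefore

$$h(Y|U)\le\tfrac12\ln\big(2\pi e(1+b^2)\big)+2Q(z)\ln2,$$

and $I(U;Y)$ is at least the right side of (9).

To check the power, note that $\mathbb E[(X+S)S]=\alpha P_s(1-2Q(z))+2\varphi(z)\sqrt{2P_sP_U/\pi}$. Thus

$$\begin{aligned}\mathbb E[X^2]&=P_U+\beta^2P_s+4\alpha P_sQ(z)-4\varphi(z)\sqrt{2P_sP_U/\pi}\\&=P-4\varphi(z)\sqrt{2P_s/\pi}\,\big(\sqrt{P_U}-\sqrt{P_0}\big)\le P.\end{aligned}$$

This proves (9). Since $Q(z)=o(\varphi(z))$ as $z\to\infty$, a large $z$ gives $\Delta>0$.

Now choose $z=(\ln2+\alpha/K)/\mu$. Then $0<x\le\mu\varphi(z)$, because $\varphi(z)\ge zQ(z)$. Using $\frac12\ln(1+4x)\ge2x-4x^2$, we obtain

$$\Delta\ge2\mu\big(\varphi(z)-zQ(z)\big)-4\mu^2\varphi(z)^2. \tag{10}$$

In the stated limit, $K\to\infty$ and $\alpha K=(1+b^2)/P_s\to0$. Hence $z^2=2cK(1+O(\alpha))=2c(\rho-1)+o(1)$ and $\mu\sim\sqrt{2/(\pi\rho)}$. Since $\varphi(z)-zQ(z)\sim\varphi(z)/z^2$, the right side of (10) is $(1+o(1))\Gamma(\rho)$. ∎

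*Remark:* The capacity is concave in $P$. So Theorem 1 also shows that time-sharing between two compensation modes, as in [3, Proposition 1], never achieves capacity.

To reach the exponent $c$ at moderate and low SNR, we allow the output to be slightly non-Gaussian.

*Proposition 1:* For every $\delta\in(0,1)$ there is a $\rho_\delta$ such that $\Delta\ge e^{-(1+\delta)^4c\rho}$ whenever $\rho\ge\rho_\delta$ and $P/P_z\ge e^{-c\rho}$.

*Proof:* All estimates are for fixed $\delta$ and $\rho\to\infty$, uniformly in the other parameters. Put

$$z=(1+\delta)a\sqrt K,\qquad \varepsilon=e^{-(1+\delta)z^2/2}=e^{-(1+\delta)^3cK}.$$

With probability $1-\varepsilon$, use optimal compensation at power $P$. With probability $\varepsilon$, set $X+S=\sigma T\,\mathrm{sgn}\,S$, where $T$ is uniform on $[z,z+1]$. The mode and $T$ are part of $U$. This strategy has power $P+d$, where $|d|/\sigma^2=O(\varepsilon K)$.

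In the first mode $F(g_U)=F_0$, and $F_0=o(1)$ by (6). In the second mode

$$F(g_U)\ge\theta\sigma z\sqrt{2/\pi}-\ln2=\delta\ln2.$$

The output density is $p_Y=(1-\varepsilon)\varphi_\sigma+\varepsilon p_1$, with $p_1\le1/(2\sigma)$. Since $\int\varphi_\sigma\ln(p_Y/\varphi_\sigma)\le0$ and $\sigma\ge1$,

$$D(p_Y\|\varphi_\sigma)\le\varepsilon\int p_1\ln\Big(1+\frac{\varepsilon p_1}{\varphi_\sigma}\Big)\le\varepsilon\,\mathbb E\ln\Big(1+2\varepsilon e^{(z+1+|Z|)^2/2}\Big).$$

The inequality $(z+y)^2\le(1+\frac\delta2)z^2+(1+\frac2\delta)y^2$ gives

$$\varepsilon e^{(z+1+|Z|)^2/2}\le e^{-\delta z^2/4}\,e^{(1+2/\delta)(1+|Z|)^2/2}.$$

By dominated convergence, $D(p_Y\|\varphi_\sigma)=o(\varepsilon)$. Lemma 1 now yields

$$I(U;Y)\ge C_1(P)+\frac d{2\sigma^2}+\varepsilon(\delta\ln2-o(1)).$$

It remains to restore the power. The equation for $\beta$ gives $\beta\ge P/(P+P_s+1)\ge e^{-c\rho}/4$. Hence $d<\beta\sigma^2=P_0$ for large $\rho$. Compensation with the same $\beta$ and $U\sim\mathcal N(0,P_0-d)$ has power $P-d$ and rate

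$$C_1(P)+\tfrac12\ln(1-d/\sigma^2)=C_1(P)-\frac{d}{2\sigma^2}-o(\varepsilon).$$

Using each strategy half of the time gives $\Delta\ge\frac\varepsilon2(\delta\ln2-o(1))$. The claim follows because $K\le\rho+1$. ∎

*III-B) A converse without the independence condition:*

By (8), compensation would be optimal if $F(g)\le F_0$ held for all $g$. Sign quantizers of large amplitude violate this inequality. We will prove it for $g$ of limited amplitude. The next lemma deals with large amplitudes by the duality method (see [12]), using a test output density with inflated tails.

*Lemma 2:* Let $K\ge4$, $0\le\lambda<z_0\le z$ and $\lambda\le z/2$. Suppose that

$$F(g)\le F_0+\lambda\,\mathbb E(|g|/\sigma-z_0)_+\quad\text{whenever } |g|\le\sigma z. \tag{11}$$

Then

$$\Delta\le\frac{2\lambda\varphi(z_0)}{z_0(z_0-\lambda)}+\left(\frac{e^{\lambda(z-z_0)}\sqrt{2/\pi}}{z}+\frac1K\right)e^{-z^2/2}. \tag{12}$$

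*Proof:* Define

$$\psi(x)=\lambda(\min\{|x|,z\}-z_0)_++\tfrac14(x^2-z^2)_+ .$$

This function is convex because $\lambda\le z/2$. The variational bound on divergence, followed by Jensen's inequality in $Z$, gives

$$D(p_Y\|\varphi_\sigma)\ge\mathbb E\psi(Y/\sigma)-\ln\mathbb Ee^{\psi(G)}\ge\mathbb E\psi(g_U/\sigma)-\big(\mathbb Ee^{\psi(G)}-1\big).$$

By (2) and (8),

$$\Delta\le\sup_g\big\{F(g)-F_0-\mathbb E\psi(g/\sigma)\big\}+\mathbb Ee^{\psi(G)}-1. \tag{13}$$

Given $g$, let $\bar g$ be $g$ clipped to $[-\sigma z,\sigma z]$, and let $s=(|g|/\sigma-z)_+$. The contraction inequality gives $J(\bar g)\le J(g)$. Hence $F(g)\le F(\bar g)+K^{-1/2}\mathbb E[s|G|]$. Also,

$$\psi(g/\sigma)=\lambda(|\bar g|/\sigma-z_0)_++zs/2+s^2/4.$$

Apply (11) to $\bar g$, and maximize pointwise over $s\ge0$. The expression in braces in (13) is at most

$$\mathbb E\Big[\frac{s|G|}{\sqrt K}-\frac{zs}2-\frac{s^2}4\Big]\le\frac1K\,\mathbb E\Big(|G|-\frac{z\sqrt K}2\Big)_+^2\le\frac{e^{-z^2/2}}K.$$

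The last step uses $K\ge4$ and $\mathbb E(|G|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$. Finally,

$$\mathbb Ee^{\psi(G)}-1\le2\varphi(z_0)\int_0^\infty e^{-z_0y}(e^{\lambda y}-1)\,dy+e^{\lambda(z-z_0)}\frac{2\varphi(z)}z\int_0^\infty e^{-y}(e^{y/2}-1)\,dy,$$

where the second integral comes from the substitution $y=(x^2-z^2)/2$. The two integrals equal $\lambda/(z_0(z_0-\lambda))$ and $1$. This gives (12). ∎

We next show that $F(g)\le F_0$ whenever the deviation of $g$ from the linear map is hard enough to estimate from the output.

*Lemma 3:* Let $g$ be bounded with $\mathbb E[g]=0$. Put $r=g-bG$, $w=\mathbb E[r^2]$, $Y_t=\sqrt t\,g+Z$ and $M(t)=\mathbb E\,\mathrm{Var}(r|Y_t)$. If

$$\int_0^1M(t)\,dt\ge4b^2w, \tag{14}$$

then $F(g)\le F_0$.

*Proof:* Denote $k=\mathbb E[rG]$, $\tau=1+tb^2$, $J_t=I(G;Y_t)$ and

$$\Lambda(t)=\tau(2J_t-\ln\tau)+t^2b^2w-2tbk.$$

Then $\Lambda(0)=0$. Since $\theta=b/(1+b^2)$,

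$$\Lambda(1)-b^2w=2(1+b^2)\big(F_0-F(g)\big). \tag{15}$$

Let $L=\sqrt t\,bY_t/\tau$, $\xi=\mathbb E[G|Y_t]-L$ and $\hat r=\mathbb E[r|Y_t]$. We have $\tau(G-L)=G-tbr-\sqrt t\,bZ$ and $\tau(g-bL)=g-\sqrt t\,b^2Z$. Therefore

$$\mathbb E(G-L)^2=\frac1\tau+\frac{t^2b^2w-2tbk}{\tau^2},\qquad \mathbb E(g-bL)^2=\frac{b^2}\tau+\frac{2bk+w}{\tau^2}. \tag{16}$$

The maximum entropy theorem gives

$$\mathbb E\,\mathrm{Var}(G|Y_t)\ge e^{-2J_t}\ge\frac{1-(2J_t-\ln\tau)}\tau.$$

Since $\mathbb E[\xi^2]=\mathbb E(G-L)^2-\mathbb E\,\mathrm{Var}(G|Y_t)$, it follows that

$$0\le\tau^2\,\mathbb E[\xi^2]\le\Lambda(t). \tag{17}$$

By the I-MMSE relation, $2J_t'=\mathbb E(g-bL)^2-\mathbb E(\hat r+b\xi)^2$. Differentiating $\Lambda$ and substituting (16), we get

$$\begin{aligned}\Lambda'&=\frac{b^2\Lambda}\tau+\tau w-\tau\,\mathbb E(\hat r+b\xi)^2\\&=\tau M-2b\tau\,\mathbb E[\hat r\xi]+\frac{b^2}\tau\big(\Lambda-\tau^2\mathbb E[\xi^2]\big)\\&\ge M-2b\sqrt{w\Lambda}.\end{aligned} \tag{18}$$

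The inequality follows from (17), the Cauchy–Schwarz inequality and $\mathbb E[\hat r^2]\le w$.

Suppose that $F(g)>F_0$. Then $\Lambda(1)<b^2w$ by (15). By (18), for every $\epsilon>0$ the derivative of $\sqrt{\Lambda+\epsilon}$ is at least $-b\sqrt w$. Hence $\sqrt{\Lambda(t)}\le b\sqrt w\,(2-t)$ on $[0,1]$. Integrating (18) gives

$$\int_0^1M\,dt\le\Lambda(1)+2b^2w\int_0^1(2-t)\,dt<4b^2w,$$

which contradicts (14). ∎

*Lemma 4:* There is an absolute constant $\eta>0$ such that $F(g)\le F_0$ in each of the following cases:

1. $|g|\le A$, where $A>0$ and $4b^2(1+A^2)\le1$;
2. $b\le1/3$, $|g|\le1/b$ and $J(g)\le\eta$.

*Proof:* We use a variance decay estimate of the kind familiar from stochastic localization [13]. Suppose $|g|\le A$. Subtract the mean of $g$; its conditional variances remain at most $A^2$.

In the filtering equation, $tg+W_t$ is a sufficient statistic for $G$ and is equivalent to the observation $Y_t$. Also, $\mathrm{Cov}(v,g|\mathcal F_t)^2\le A^2\,\mathrm{Var}(v|\mathcal F_t)$. Thus $m(t)=\mathbb E\,\mathrm{Var}(v|Y_t)$ satisfies $m'\ge-A^2m$, and

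$$\int_0^1\mathbb E\,\mathrm{Var}(v|Y_t)\,dt\ge\frac{1-e^{-A^2}}{A^2}\,\mathrm{Var}(v)\ge\frac{\mathrm{Var}(v)}{1+A^2}. \tag{19}$$

In case 1, taking $v=r$ gives (14).

In case 2, take $v=g$ and $A=1/b$. The I-MMSE relation and (19) give $b^2\mathbb E[g^2]\le4\eta$. Fix $t=8b^2<1$. Then $t\,\mathbb E[g^2]\le32\eta$ and $tg^2\le32$.

Let $p(y)$ and $p(y|G)$ be the marginal and conditional densities of $Y_t$. Jensen's inequality gives $p(y)\ge\varphi(y)e^{-t\mathbb E[g^2]/2}$. Hence

$$\chi^2\triangleq\mathbb E\int\frac{p(y|G)^2}{p(y)}\,dy-1\le e^{16\eta}\,\mathbb E[e^{tg^2}]-1\le e^{16\eta}(1+32\eta e^{32})-1.$$

Choose $\eta$ so that the right side is at most $1/2$. Since $\mathbb E[r]=0$,

$$\mathbb E[r|Y_t=y]=\mathbb E\Big[r\Big(\frac{p(y|G)}{p(y)}-1\Big)\Big].$$

The Cauchy–Schwarz inequality then gives $w-M(t)\le w\chi^2\le w/2$. Because $M$ is nonincreasing, $M\ge w/2$ on $[0,8b^2]$, and (14) holds. ∎

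*Theorem 2:* If $\rho\ge2$, every strategy in (2), linear or not, satisfies

$$I(U;Y)\le C_1(P)+e^{-\rho/8}.$$

*Proof:* On $[2,21]$ we have $e^{\rho/8}\le2(\rho-1)$, by convexity and a check at the endpoints. So (7) suffices in this range.

For $\rho\ge21$, take $\lambda=0$ and $z_0=z=\frac12\sqrt{\rho-5}\ge2$. By (6),

$$4b^2(1+\sigma^2z^2)\le4b^2\sigma^2(1+z^2)=b^2\sigma^2(\rho-1)\le1.$$

Thus (11) holds by case 1 of Lemma 4. Since $K\ge20$, Lemma 2 gives $\Delta\le(0.4+0.05)e^{5/8}e^{-\rho/8}<e^{-\rho/8}$. ∎

*Remark:* At $\rho=100$, Theorem 2 determines the capacity to within $4\times10^{-6}$ nats at every SNR. The interference-free bound leaves a gap of about $5\times10^{-3}$ nats there at high SNR.

*III-C) The exact size of the gap:*

For small $\theta$, the sign quantizer becomes profitable at amplitude about $a/\theta$. We now show that no other map becomes profitable appreciably earlier.

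Let $\mathcal I(p)=\varphi(\Phi^{-1}(p))$ be the Gaussian isoperimetric function, with $\mathcal I(0)=\mathcal I(1)=0$. It is symmetric about $1/2$ and satisfies $\mathcal I''=-1/\mathcal I$. As $p\to0$, $\mathcal I(p)\sim p\sqrt{2\ln(1/p)}$. Among events $E$ of a given probability, an upper tail of $G$ maximizes $\mathbb E[G\mathbf 1_E]$. Therefore

$$\mathbb E[G\mathbf 1_E]\le\mathcal I(\Pr(E)). \tag{20}$$

*Lemma 5:* For every $\kappa>\sqrt{2/\pi}$ there is a $\gamma\in(0,\frac1{10}]$ such that, for all $0\le q\le p\le1$,

$$2a\big[\mathcal I(p)+\gamma(\mathcal I(q)-\kappa q)\big]\le H(q,\,p-q,\,1-p). \tag{21}$$

Here the right side is the entropy of the indicated three-point distribution.

*Proof:* We first show that

$$2a\,\mathcal I(p)\le H_b(p),\quad\text{with equality only for } p\in\{0,\tfrac12,1\}. \tag{22}$$

Let $d=H_b-2a\mathcal I$. Then $d(0)=d(\frac12)=d'(\frac12)=0$, and $d''$ has the sign of $\ell(p)=2ap(1-p)-\mathcal I(p)$.

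On $(0,\frac12]$, the function $\ell''=1/\mathcal I-4a$ is decreasing, so $\ell'$ is concave. Also $\ell'(0+)=-\infty$, $\ell'(\frac12)=0$ and $\ell''(\frac12)=\sqrt{2\pi}-4a<0$. Thus $\ell$ first decreases and then increases on this interval. Since $\ell(0)=0$ and $\ell(\frac12)=a/2-1/\sqrt{2\pi}>0$, it changes sign exactly once, from negative to positive, at some $p_1\in(0,\frac12)$.

Strict convexity now gives $d>0$ on $[p_1,\frac12)$, and concavity then gives $d>0$ on $(0,p_1]$. By symmetry, (22) follows.

Write $H$ for the right side of (21), so that $H\ge\max\{H_b(p),H_b(q)\}$. The ratio $\mathcal I(q)/q$ is decreasing and equals $\sqrt{2/\pi}$ at $q=\frac12$. So there is a $q_0\in(0,\frac12)$ with $\mathcal I(q)\le\kappa q$ for $q\ge q_0$. For these $q$, and for $q=0$, (21) follows from (22).

For $0<q<q_0$, it suffices by (22) to prove that $H-2a\mathcal I(p)\ge\gamma H_b(q)$. Fix $p_0\in(q_0,\frac12)$.

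- Suppose $p\le p_0$. By (22) and $\mathcal I(p)=o(H_b(p))$ as $p\to0$, a small enough $\gamma$ satisfies $2a\mathcal I\le(1-\gamma)H_b$ on $[0,p_0]$. Then $H-2a\mathcal I(p)\ge\gamma H\ge\gamma H_b(q)$.
- Suppose $p>p_0$. Then $H-2a\mathcal I(p)\ge H-H_b(p)=pH_b(q/p)\ge q\ln(p_0/q)$. The ratio $q\ln(p_0/q)/H_b(q)$ is positive and continuous on $(0,q_0]$, and tends to $1$ as $q\to0$. So it is at least $\gamma$ if $\gamma$ is small enough. ∎

The next lemma compares the entropy of a coarse quantization of $g$ with $J(g)$. We need its error term to be quadratic in $\omega$.

*Lemma 6:* Let $g$ be bounded. Let $T=(T_1,T_2)$ be independent of $(G,Z)$, and suppose that the densities of $T_1$ and $T_2$ sum to at most $\omega$ everywhere. Then $B=(\mathbf 1\{g>T_1\},\mathbf 1\{g>T_2\})$ satisfies

$$H(B|T)\le J(g)+10\omega^2.$$

*Proof:* Let $Y=g+Z$ and $m=\mathbb E\,\mathrm{Var}(g|Y)$. By the chain rule,

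$$J(g)=H(B|T)-H(B|Y,T)+I(g;Y|B,T). \tag{23}$$

For a bounded variable $V$ with quantile function $v(p)$, integration by parts and the Cauchy–Schwarz inequality give

$$\int H_b(\Pr(V>x))\,dx=\int_0^1(v(p)-\mathbb E[V])\ln\frac p{1-p}\,dp\le\frac\pi{\sqrt3}\sqrt{\mathrm{Var}(V)}.$$

Apply this to the conditional law of $g$ given $Y$. Subadditivity of entropy and Jensen's inequality then yield

$$H(B|Y,T)\le\frac\pi{\sqrt3}\,\omega\sqrt m. \tag{24}$$

Next, let $g'$ be a conditionally independent copy of $g$ given $Y$, drawn independently of $T$. Form $B'$ from $g'$ with the same thresholds. Then

$$\begin{aligned}I(g;Y|B,T)&\overset{(a)}\ge\tfrac12\,\mathbb E\,\mathrm{Var}(g|Y,B,T)\\&\overset{(b)}\ge\tfrac14\,\mathbb E\big[(g-g')^2\mathbf 1\{B=B'\}\big]\\&\overset{(c)}\ge\frac m2-\frac\omega4\,\mathbb E|g-g'|^3.\end{aligned} \tag{25}$$

Step (a) is the I-MMSE relation, applied conditionally on $(B,T)$. For (b), let $\pi_j=\Pr(B=j|Y,T)$ and $v_j=\mathrm{Var}(g|Y,T,B=j)$. The two sides are the expectations of $\frac12\sum_j\pi_jv_j$ and $\frac12\sum_j\pi_j^2v_j$. Step (c) uses $\mathbb E(g-g')^2=2m$ and $\Pr(B\ne B'|g,g')\le\omega|g-g'|$.

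Both $Y-g$ and $Y-g'$ are standard Gaussian, so $\mathbb E(g-g')^4\le48$. By the Cauchy–Schwarz inequality, $\mathbb E|g-g'|^3\le\sqrt{96m}$. Combining (23)–(25), we obtain

$$H(B|T)-J(g)\le\Big(\frac\pi{\sqrt3}+\sqrt6\Big)\omega\sqrt m-\frac m2\le\frac12\Big(\frac\pi{\sqrt3}+\sqrt6\Big)^2\omega^2\le10\omega^2.\qquad∎$$

We can now prove the main result.

*Theorem 3:* With the notation of (4), the following statements hold.

1. There is an absolute constant $c_0$ such that $0<\Delta\le c_0\,\Gamma(\rho)$ for all $P,P_s,P_z>0$ with $\rho\ge2$.
2. As $\rho\to\infty$, $\rho^{-1}\ln\Delta\to-c$, uniformly over all parameters with $P/P_z\ge e^{-c\rho}$.
3. If $P/P_s\to\infty$ and $P_s/P_z\to\infty$, then $\Delta/\Gamma(\rho)\to1$.

*Proof:* Fix $\kappa>\sqrt{2/\pi}$. Take $\gamma$ from Lemma 5 and $\eta$ from Lemma 4, and put

$$\nu=\frac{10}{\eta\gamma^2a^2},\qquad A=(1-\nu\theta^2)\frac a\theta.$$

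By (6), we have $b\le1/10$ and $\nu\theta^2\le1/2$ once $\rho$ exceeds a threshold depending only on $\kappa$. We claim that in this range

$$F(g)\le F_0+\kappa\theta\,\mathbb E(|g|-A)_+\quad\text{whenever }|g|\le(1+\gamma)A. \tag{26}$$

Note that $(1+\gamma)A\le1.1\cdot1.01\,a/b<1/b$. If $J(g)\le\eta$, then (26) follows from case 2 of Lemma 4.

Suppose now that $J(g)>\eta$. Let $T_1$ be uniform on $[-A,A]$, and let $T_2$ be independent and uniform on $\{A<|x|\le(1+\gamma)A\}$. These sets are disjoint, so Lemma 6 applies with

$$\omega=\frac1{2\gamma A}\le\frac\theta{\gamma a},\qquad\text{and hence}\qquad 10\omega^2\le\nu\theta^2\eta.$$

If $T_2>0$, let $p=\Pr(g>T_1|T)$ and $q=\Pr(g>T_2|T)$. If $T_2<0$, let $p=\Pr(g\le T_1|T)$ and $q=\Pr(g\le T_2|T)$. In both cases $q\le p$, and given $T$ the pair $B$ has probabilities $q$, $p-q$ and $1-p$.

By (20) and the symmetry of $\mathcal I$,

$$\mathbb E[gG]=\int_{-(1+\gamma)A}^{(1+\gamma)A}\mathbb E[G\mathbf 1\{g>x\}]\,dx\le2A\,\mathbb E[\mathcal I(p)+\gamma\mathcal I(q)].$$

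Similarly, $\mathbb E(|g|-A)_+=2\gamma A\,\mathbb E[q]$. Lemmas 5 and 6 therefore give

$$\theta\,\mathbb E[gG]-\kappa\theta\,\mathbb E(|g|-A)_+\le(1-\nu\theta^2)H(B|T)\le(1-\nu\theta^2)J(g)+10\omega^2\le J(g).$$

Since $F_0\ge0$, this proves (26).

Inequality (26) is the hypothesis (11) with

$$\lambda=\kappa/\sqrt K,\qquad z_0=A/\sigma=(1-\nu\theta^2)a\sqrt K,\qquad z=(1+\gamma)z_0.$$

The other hypotheses of Lemma 2 hold for large $\rho$. We have $\lambda(z-z_0)\le\kappa\gamma a$, so the second term in (12) is exponentially smaller than the first. Since $\theta^2K=1/\sigma^2$,

$$z_0^2/2\ge cK(1-2\nu\theta^2)\ge c(\rho-1)-2c\nu/\sigma^2.$$

Also $\lambda\sim\kappa/\sqrt\rho$ and $z_0(z_0-\lambda)\sim2c\rho$. Substituting in (12), we obtain

$$\Delta\le(1+o(1))\,\kappa\sqrt{\pi/2}\;e^{2c\nu/\sigma^2}\,\Gamma(\rho)\qquad(\rho\to\infty), \tag{27}$$

where the $o(1)$ term depends only on $\rho$ and $\kappa$.

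For statement 1, take $\kappa=1$ in (27) and use $\sigma\ge1$. The remaining bounded range of $\rho$ is covered by Theorem 2, and positivity by Theorem 1.

Statement 2 follows from statement 1 and Proposition 1.

In the limit of statement 3, $\rho\to\infty$ and $\sigma^2=KP_s\to\infty$. So (27) gives $\limsup\Delta/\Gamma(\rho)\le\kappa\sqrt{\pi/2}$ for every $\kappa>\sqrt{2/\pi}$. Theorem 1 supplies the matching lower bound. ∎

*Remarks:*

1) Fix $P$ and $P_z$, and let $P_s\to0$. Statement 2 gives

$$\mathcal C^{DTC}=C_1(P)+\exp\Big(-(c+o(1))\frac{P+P_z}{P_s}\Big).$$

Thus $\mathcal C^{DTC}$ and $C_1(P)$ have the same expansion in powers of $P_s$, to every order. By the identity in (7), the expansion begins

$$\mathcal C^{DTC}=\frac12\ln\Big(1+\frac P{P_z}\Big)-\frac{PP_s}{2(P+P_z)^2}+O(P_s^2).$$

The rate $C_1(P)$ is analytic in $P_s$ at $0$, and $\Delta>0$ for $P_s>0$. So the capacity is not analytic there.

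2) Fix $P_s$ and $P_z$, and let $P\to\infty$. Then (7) and Theorem 2 show that causality costs $P_s/(2P)+O(P^{-2})$ nats relative to Costa's dirty paper capacity.

3) Statement 3 shows that the function $\Gamma(\rho)$ in statement 1 cannot be replaced by one of smaller order. So for large $\rho$, dropping the independence condition of [3, Theorem 2] gains $\Theta(\rho^{-3/2}e^{-c\rho})$ nats in the supremum over all SNRs.
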